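# The Kuhn-Tucker theorem for $L^p$-valued objectives: exact constraint qualifications and applications

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Duality and multiplier rules for convex programs with objective in an order complete vector lattice $Z$ were developed by Zowe [16], Kutateladze [6] and Zălinescu [14]. The constraint qualifications in the Kuhn-Tucker theorems of [14, Theorems 4.1 and 5.3] are sufficient conditions, and $Z$ does not appear in them. For $Z=\mathbb R$ the exact condition is the basic constraint qualification (see [8]), and uniform bounds for the multipliers correspond to error bounds [1], [4], [15]. We ask what the exact condition is for lattice-valued objectives, and whether it too is independent of the lattice. We have not found this question in the literature.

We answer it for the infinite-dimensional spaces $L^p$. The constraint is an arbitrary convex operator between Banach spaces, the objectives are convex, continuous and everywhere defined, and the multipliers are continuous. The Kuhn-Tucker theorem holds for all $L^p$-valued objectives exactly when the constraint satisfies an error bound $(Q_p)$, in which finitely many points are corrected simultaneously (Theorem 2.3). We then find all the implications between these conditions (Theorem 3.1). In general they are mutually independent for $1\le p<\infty$. For constraints between Hilbert spaces they coincide for $1\le p\le2$, and this common condition is exact for every infinite-dimensional 2-concave Banach lattice (Theorem 2.4). For $2\le p<\infty$ they remain mutually independent even in Hilbert spaces; one direction of this is proved with a system of linear inequalities on sparse graphs. We give applications to the extension of positive operators, to finitely many continuous constraints on a reflexive space, and to Lagrange duality.

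## 1. Preliminaries

Let $X,Y$ be real Banach spaces, with $Y$ ordered by a convex cone $P$, and let $Z$ be an order complete Banach lattice. We write $B(Y,Z)$ for the bounded linear operators, $B^+(Y,Z)$ for the positive ones, and $B_X$ for the closed unit ball of $X$. Also $t^-=\max(-t,0)$, and $p'$ is the exponent conjugate to $p\in[1,\infty]$. The symbol $L^p$ stands for any infinite-dimensional space $L^p(\mu)$ with $\mu$ $\sigma$-finite.

A *system* is a convex operator $g:D(g)\subset X\to Y$ together with a point $x_0$ of the feasible set $F=\{x\in D(g):g(x)\le0\}$.

**Definition 1.1.** The system has property $KT(Z)$ if, for every continuous convex $f:X\to Z$ with $f(x_0)\le f(x)$ on $F$, there is $T\in B^+(Y,Z)$ such that
$$Tg(x_0)=0,\qquad f(x_0)\le f(x)+Tg(x)\quad\text{for all }x\in D(g).\tag{1.1}$$

This is the conclusion of [14, Theorem 4.1], with $T$ continuous. To the system we attach the convex cones
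$$K=\{t(x-x_0,y):t\ge0,\ x\in D(g),\ g(x)\le y\}\subset X\times Y,$$
$$K_0=\{h:(h,0)\in K\}=\mathbb R_+(F-x_0),\qquad N=\{\varphi\in X^*:\varphi\ge0\text{ on }K_0\}.$$
A *multiplier* of $U\in B(X,Z)$ is an operator $T\in B(Y,Z)$ with $Uh+Ty\ge0$ for all $(h,y)\in K$.

**Lemma 1.1.** $KT(Z)$ holds if and only if every $U\in B(X,Z)$ which is nonnegative on $K_0$ has a multiplier.

*Proof.* For the necessity take $f=U$ in (1.1).

Conversely, let $f$ be as in Definition 1.1. By [14, Theorem 3.4], the subdifferential of a sum of two convex operators is the sum of their subdifferentials when one of them is everywhere defined. Applied to $f$ and the zero operator on $F$, this gives a linear $U\in\partial f(x_0)$ which is nonnegative on $K_0$. It is continuous, because
$$f(x_0)-f(x_0-h)\le Uh\le f(x_0+h)-f(x_0).$$
Let $T$ be a multiplier of $U$. Since $(0,g(x_0)+ty)\in K$ for $y\in P$ and $t\ge0$, we get $T\ge0$ and $Tg(x_0)\ge0$. Hence $Tg(x_0)=0$. Finally,
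$$f(x)+Tg(x)\ge f(x_0)+U(x-x_0)+Tg(x)\ge f(x_0).\qquad\square$$

The remaining arguments of Sections 1 and 2 concern multipliers only, and apply to any convex cone $K\subset X\times Y$ containing $0$.

For a finite sequence $u=(u_j)$ in a Banach space put
$$|u|_p=\big\|(\|u_j\|)_j\big\|_p,\qquad \operatorname{co}_pu=\Big\{\sum_ja_ju_j:\|a\|_{p'}\le1\Big\}.$$
For a finite family $(x_i)$ put
$$m_p(x_i)=\inf\{|u|_p:\ x_i\in\operatorname{co}_pu\text{ for all }i\}.$$
These are the finite versions of the $p$-convex hull of Sinha and Karn [13] and of the size of a $p$-compact set used in [7].

The set $\operatorname{co}_pu$ is compact, convex and symmetric, with support function $\varphi\mapsto\|(\varphi(u_j))_j\|_p$. One has $m_p(x_i)\ge\max\|x_i\|$, with equality if $p=\infty$ or if the family consists of one point. In a Hilbert space, $m_2$ is the infimum of the Hilbert-Schmidt norms of the centred ellipsoids containing the family.

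Recall that a Banach space has *type 2* if $\mathbb E\|\sum\varepsilon_ju_j\|\le c|u|_2$ for some $c$ and all $u$, the $\varepsilon_j$ being independent random signs. Hilbert spaces and finite-dimensional spaces have type 2.

**Lemma 1.2.** (i) If $p\le q$, then for every $u$ there is $v$ with $\operatorname{co}_pu\subset\operatorname{co}_qv$ and $|v|_q\le|u|_p$. Thus $m_q\le m_p$.

(ii) In a space of type 2 there is a constant $c$ such that for every $u$ there is $v$ with $\operatorname{co}_2u\subset\operatorname{co}_1v$ and $|v|_1\le c|u|_2$. Thus the $m_p$, $1\le p\le2$, are equivalent.

(iii) In a finite-dimensional space all the $m_p$ are equivalent.

*Proof.* (i) Assume $p<q$, $|u|_p=1$ and $u_j\ne0$. Put $v_j=\|u_j\|^{p/q-1}u_j$. Then $|v|_q=1$, and Hölder's inequality gives $\|(a_j\|u_j\|^{1-p/q})_j\|_{q'}\le\|a\|_{p'}$.

(ii) If $u$ has $k$ terms, put $v_\varepsilon=\sqrt3\,2^{-k}\sum_j\varepsilon_ju_j$ for $\varepsilon\in\{-1,1\}^k$. Khintchine's inequality gives $\sum_\varepsilon|\varphi(v_\varepsilon)|\ge\|(\varphi(u_j))\|_2$ for every functional $\varphi$, which proves the inclusion. The bound for $|v|_1$ is the type 2 inequality.

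(iii) The unit ball lies in $\operatorname{co}_1v$ for a suitable basis $v$. Hence $m_1\le|v|_1m_\infty$. $\square$

**Definition 1.2.** Condition $(Q_p)$ holds if there is $\kappa\ge 0$ such that, for every finite family of pairs $(h_i,y_i)\in K$,
$$\inf_{c_i\in K_0}m_p(h_i-c_i)\le\kappa\,m_p(y_i).\tag{$Q_p$}$$

Thus, if the violations $y_i$ lie in one small $p$-convex hull, the $h_i$ can be turned into feasible directions by corrections which also lie in one small $p$-convex hull.

**Remark 1.1.** $(Q_\infty)$ is the error bound
$$d(x-x_0,K_0)\le\kappa\,d(g(x),-P),\qquad x\in D(g),$$
a primal form of the strong basic constraint qualification of [4], [15]. Families of one pair show that every $(Q_p)$ implies it.

For a finite family $(\varphi_i)$ in $X^*$ put $w_p(\varphi_i)=\sup_{x\in B_X}\|(\varphi_i(x))_i\|_p$. The separation argument in the next lemma is of the kind used for Pietsch's domination theorem [2, Theorem 2.12].

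**Lemma 1.3.** $(Q_p)$ holds with constant $\kappa$ if and only if, for all $n$ and all $\varphi_i\in N$, $(h_i,y_i)\in K$, $1\le i\le n$,
$$\big\|(\varphi_i(h_i)^-)_i\big\|_p\le\kappa\,w_p(\varphi_i)\,m_p(y_i).\tag{1.2}$$

*Proof.* If $c_i\in K_0$ and $h_i-c_i\in\operatorname{co}_pv$, then $\varphi_i(h_i)^-\le\|(\varphi_i(v_j))_j\|_p$. So the left side of (1.2) is at most $w_p(\varphi_i)|v|_p$, and $(Q_p)$ implies (1.2).

Assume (1.2). In a normed space, the distance from $x$ to a convex cone is the supremum of $-\varphi(x)$ over the functionals of norm at most 1 which are nonnegative on the cone. This settles $p=\infty$. Let $p<\infty$, fix the pairs $(h_i,y_i)$, and take $\rho>\kappa m_p(y_i)$. Give $X^n=\ell^{p'}_n\otimes X$ the projective norm
$$\pi(x_i)=\inf\Big\{\sum_j\|(a_{ij})_i\|_{p'}\|v_j\|:\ x_i=\sum_ja_{ij}v_j\text{ for all }i\Big\}.$$
Its dual norm is $w_p$.

Let $t_i>0$ and $\|t\|_{p'}\le1$. By the distance formula, Hölder's inequality and (1.2), the $\pi$-distance from $(t_ih_i)$ to $K_0^n$ is less than $\rho$. So there are $c_i\in K_0$ and a finite representation
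$$t_i(h_i-c_i)=\sum_ja_{ij}v_j,\qquad\sum_j\sigma_j<\rho,\quad\text{where }\sigma_j=\|(a_{ij})_i\|_{p'}\|v_j\|.$$
Discard the zero terms, and rescale the others so that $\|v_j\|=\rho^{1/p'}\sigma_j^{1/p}$. Then
$$|v|_p\le\rho,\qquad\|(a_{ij})_{i,j}\|_{p'}\le1.\tag{1.3}$$
For $p=1$ we may take all $t_i=1$, and (1.3) gives $m_1(h_i-c_i)\le\rho$, as required.

For $p>1$ let $S$ be the set of all $s\in\mathbb R^n_+$ for which there is a representation
$$h_i-c_i=\sum_jb_{ij}v_j,\qquad c_i\in K_0,\quad|v|_p\le\rho,\quad\sum_j|b_{ij}|^{p'}\le s_i\quad(1\le i\le n).$$
The set $S$ is convex. Indeed, two representations are combined with weights $\lambda,1-\lambda$ by using the vectors $(\lambda^{1/p}v,(1-\lambda)^{1/p}\tilde v)$ and the coefficients $(\lambda^{1/p'}b,(1-\lambda)^{1/p'}\tilde b)$. If $\theta$ is a probability vector with positive entries, then (1.3) with $t_i=\theta_i^{1/p'}$ gives $s\in S$ with $\sum\theta_is_i\le1$.

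Suppose that $S$ missed $(-\infty,\gamma)^n$ for some $\gamma>1$. Separation would give a probability vector $\theta$ with $\sum\theta_is_i\ge\gamma$ on $S$. For small $\varepsilon>0$, the vector with entries $(1-\varepsilon)\theta_i+\varepsilon/n$ would then contradict the preceding paragraph. Hence $\inf_{c_i} m_p(h_i-c_i)\le\gamma^{1/p'}\rho$ for every $\gamma>1$, and $(Q_p)$ follows. $\square$

## 2. Multiplier Theory

We begin with operators which are order bounded on the unit ball.

**Lemma 2.1.** Assume $(Q_\infty)$. Let $U\in B(X,Z)$ be nonnegative on $K_0$, and suppose that $|Ux|\le\|x\|b$ for some $b\in Z_+$ and all $x$. Then $U$ has a multiplier.

*Proof.* For $(h,y)\in K$ we have $Uh\ge-d(h,K_0)b\ge-\kappa\|y\|b$. Therefore
$$\psi(\eta)=\inf\{Uh+\kappa\|\eta+y\|b:(h,y)\in K\}$$
defines a sublinear operator $Y\to Z$ with $|\psi(\eta)|\le\kappa\|\eta\|b$. The Hahn-Banach-Kantorovich theorem gives a linear $T\le\psi$. It is bounded, and $-Ty\le\psi(-y)\le Uh$ on $K$. $\square$

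We need two notions from [9, Section 1.d]. An operator $U\in B(X,Z)$ is *$p$-convex*, with constant $L$, if every set $U(\operatorname{co}_pv)$ has an upper bound of norm at most $L|v|_p$. The least upper bound of this set is $(\sum|Uv_j|^p)^{1/p}$, read as $\sup_j|Uv_j|$ for $p=\infty$. So every bounded operator is 1-convex, and every bounded operator into $L^p$ is $p$-convex.

For $p<\infty$, the lattice $Z$ is *$p$-concave*, with constant $M$, if $|z|_p\le M\|(\sum|z_j|^p)^{1/p}\|$ for all finite sequences $z$ in $Z$. In that case [9, 1.d.4]
$$\Big\|\Big(\sum|\zeta_j|^{p'}\Big)^{1/p'}\Big\|\le M\,|(\zeta_j)|_{p'}\qquad\text{for }\zeta_j\in Z^*.\tag{2.1}$$
Moreover, norm bounded increasing sequences in $Z$ then converge, so $Z$ is a projection band in $Z^{**}$ [9, 1.c.4].

**Theorem 2.1.** Let $1\le p<\infty$, let $Z$ be $p$-concave, and assume $(Q_p)$. Then every $p$-convex $U\in B(X,Z)$ which is nonnegative on $K_0$ has a multiplier.

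*Proof.* Let $\kappa,L,M$ be the three constants, and give $Y\otimes Z^*$ the projective norm. We claim that, for finite families $(h_i,y_i)\in K$ and $z_i^*\in Z^*_+$,
$$-\sum_iz_i^*(Uh_i)\le\kappa LM\Big\|\sum_iy_i\otimes z_i^*\Big\|.\tag{2.2}$$
By homogeneity it suffices to bound the left side by $\kappa LM$ when the tensor has norm less than 1. In that case we can write
$$\sum_iy_i\otimes z_i^*=\sum_ju_j\otimes\zeta_j,\qquad|u|_p\le1,\quad|(\zeta_j)|_{p'}\le1.$$
Put $\zeta=(\sum|\zeta_j|^{p'})^{1/p'}$ and $w=\zeta+\sum z_i^*$. We may assume $w\neq0$, and (2.1) gives $\|\zeta\|\le M$.

By Kakutani's theorem, the ideal of $Z^*$ generated by $w$ is a space $C(\Omega)$ in which $w$ is the constant 1. The compact space $\Omega$ is extremally disconnected, because $Z^*$ is order complete. For $\omega\in\Omega$ put
$$h(\omega)=\sum_iz_i^*(\omega)h_i,\qquad y(\omega)=\sum_iz_i^*(\omega)y_i=\sum_j\zeta_j(\omega)u_j.$$
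Then $(h(\omega),y(\omega))\in K$ and $y(\omega)\in\zeta(\omega)\operatorname{co}_pu$.

Let $\varepsilon>0$. Partition $\Omega$ into finitely many nonempty clopen sets $\Omega_l$ on which $\zeta$ and all the $z_i^*$ oscillate by at most $\varepsilon$. Choose $\omega_l\in\Omega_l$, and let $\chi_l\in Z_+^*$ be the indicator function of $\Omega_l$. Apply $(Q_p)$ to the pairs $(h(\omega_l),y(\omega_l))/\zeta(\omega_l)$ with $\zeta(\omega_l)>0$. We obtain one sequence $v$, with $|v|_p\le\kappa+\varepsilon$, such that
$$h(\omega_l)\in K_0+\zeta(\omega_l)\operatorname{co}_pv.$$
This also holds when $\zeta(\omega_l)=0$, since then $y(\omega_l)=0$.

Let $b$ be an upper bound of $U(\operatorname{co}_pv)$ with $\|b\|\le L(\kappa+\varepsilon)$. Then $-Uh(\omega_l)\le\zeta(\omega_l)b$. Applying $\chi_l$ and summing over $l$ gives
$$-\sum_i\Big(\sum_lz_i^*(\omega_l)\chi_l\Big)(Uh_i)\le\Big(\sum_l\zeta(\omega_l)\chi_l\Big)(b)\le(M+\varepsilon\|w\|)L(\kappa+\varepsilon).$$
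The inner sum on the left differs from $z_i^*$ by at most $\varepsilon\|w\|$ in norm. Letting $\varepsilon\to0$ proves (2.2).

For $\eta\in Y\otimes Z^*$ put
$$\psi(\eta)=\inf\Big\{\sum_iz_i^*(Uh_i)+\kappa LM\Big\|\eta+\sum_iy_i\otimes z_i^*\Big\|\Big\},$$
the infimum being over all families as above. By (2.2), $\psi$ is a finite sublinear functional with $|\psi(\eta)|\le\kappa LM\|\eta\|$. Take a linear $\lambda\le\psi$ and define $T_0\in B(Y,Z^{**})$ by $\langle T_0y,z^*\rangle=\lambda(y\otimes z^*)$. For $(h,y)\in K$ and $z^*\ge0$ we have $\psi(-y\otimes z^*)\le z^*(Uh)$. Hence $Uh+T_0y\ge0$ in $Z^{**}$. Composing $T_0$ with the band projection onto $Z$ gives a multiplier. $\square$

**Theorem 2.2.** Let $1\le p\le\infty$. Suppose that $Z$ contains pairwise disjoint positive elements $z_{n,i}$, $1\le i\le n<\infty$, such that
$$\tfrac12\|a\|_p\le\Big\|\sum_{i=1}^na_iz_{n,i}\Big\|\le2\|a\|_p\qquad(a\in\mathbb R^n).\tag{2.3}$$
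Suppose also that every $T\in B(Y,Z)$ is $p$-convex. Then $KT(Z)$ implies $(Q_p)$.

*Proof.* Suppose that $(Q_p)$ fails. By Lemma 1.3 and scaling, for each $k$ there are $\varphi_{ki}\in N$ and $(h_{ki},y_{ki})\in K$, $1\le i\le n_k$, with
$$w_p\big((\varphi_{ki})_i\big)\le2^{-k},\qquad m_p\big((y_{ki})_i\big)<1,\qquad\|(\varphi_{ki}(h_{ki})^-)_i\|_p\ge k.$$
Adding zeros, we may assume that $n_k$ is strictly increasing. The operator
$$Ux=\sum_k\sum_i\varphi_{ki}(x)z_{n_k,i}$$
is bounded, and is nonnegative on $K_0$.

Suppose that $U$ has a multiplier $T$, and let $L$ be its $p$-convexity constant. For each $k$ there is $b_k\ge0$, with $\|b_k\|\le L$, such that
$$-Uh_{ki}\le Ty_{ki}\le b_k\quad\text{for all }i.$$
Projecting onto the band generated by $z_{n_k,i}$ gives $\varphi_{ki}(h_{ki})^-z_{n_k,i}\le b_k$. These elements are disjoint, so their sum over $i$ is also at most $b_k$. Now (2.3) gives $k/2\le L$ for all $k$, which is impossible. By Lemma 1.1, $KT(Z)$ fails. $\square$

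**Theorem 2.3.** For every system and every $1\le p\le\infty$, property $KT(L^p)$ is equivalent to $(Q_p)$.

*Proof.* Every bounded operator into $L^p$ is $p$-convex, and a normalized disjoint positive sequence in $L^p$ provides (2.3). The necessity of $(Q_p)$ therefore follows from Theorem 2.2.

For the sufficiency we use Lemma 1.1. If $p<\infty$, then $L^p$ is $p$-concave and Theorem 2.1 applies. If $p=\infty$, Lemma 2.1 applies with $b$ the constant function $\|U\|$. $\square$

For spaces of type 2, one condition serves a whole class of lattices.

**Theorem 2.4.** Let $X$ and $Y$ have type 2, and let $Z$ be an infinite-dimensional 2-concave Banach lattice. Then $KT(Z)$ is equivalent to $(Q_2)$.

*Proof.* By Lemma 1.2, all bounded operators from $X$ or $Y$ into $Z$ are $r$-convex for $1\le r\le2$, and the conditions $(Q_r)$, $1\le r\le2$, coincide. So $(Q_2)$ implies $KT(Z)$ by Theorem 2.1.

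For the converse take a normalized disjoint sequence in $Z$. We use Krivine's theorem [5], [12]: for every normalized basic sequence there is $r\in[1,\infty]$ such that, for all $n$ and $\varepsilon>0$, some $n$ successive finite blocks of it are $(1+\varepsilon)$-equivalent to the unit basis of $\ell^r_n$.

By discarding initial blocks, we can choose such families with disjoint supports for different $n$. Their moduli satisfy (2.3) with exponent $r$. The 2-concavity of $Z$ gives $\sqrt n/2\le2Mn^{1/r}$ for all $n$, so $r\le2$. By Theorem 2.2, $KT(Z)$ implies $(Q_r)$, and hence $(Q_2)$. $\square$

## 3. The Dependence on $p$

We construct two families of systems. In both, $x_0=0$ and $g$ is sublinear, and $K$ is the epigraph of $g$, a closed cone with $K\cap-K=\{0\}$. Unit vectors are denoted by $\delta_n$. The first construction adapts the familiar diagonal examples of $p$-summing operators.

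**Proposition 3.1.** Let $1\le r\le q<p\le\infty$. There is a system with $X=\ell^r$ and $Y=\mathbb R$ which satisfies $(Q_p)$ but not $(Q_q)$.

*Proof.* Take a strictly positive sequence $\lambda\in\ell^p\setminus\ell^q$. Put $g(x)=\sum|x_n|/\lambda_n$ wherever this sum is finite. Then $K_0=\{0\}$ and $N=X^*$. For $(h_i,y_i)\in K$ and $\varphi_i\in X^*$,
$$|\varphi_i(h_i)|\le y_i\sup_n\lambda_n|\varphi_i(\delta_n)|\le y_i\,\|(\lambda_n\varphi_i(\delta_n))_n\|_p.$$
Taking the $\ell^p$ norm in $i$ gives (1.2) with $\kappa=\|\lambda\|_p$.

Now let $(h_i,y_i)=(-\lambda_i\delta_i,1)$, $i\le n$, and let $\varphi_i$ be the coordinate functionals. Then $w_q(\varphi_i)=m_q(y_i)=1$. The left side of (1.2) for the exponent $q$ is $\|(\lambda_1,\dots,\lambda_n)\|_q$, which is unbounded in $n$. $\square$

The opposite direction requires graphs with many edges whose small subgraphs are sparse. They come from the usual counting argument for expanders (see [3]). Loops and multiple edges are allowed, and $a\in e$ means that the vertex $a$ is an end of the edge $e$.

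**Lemma 3.1.** For all positive integers $d,s$ there is a graph with $n=20d^2s$ vertices and $dn$ edges having the following property. If $A$ is a set of at most $s$ vertices, then each edge with all its ends in $A$ can be assigned to one of its ends, in such a way that no vertex receives more than two edges.

*Proof.* Choose both ends of each of the $dn$ edges independently and uniformly. For $1\le k\le s$, the probability that some set of $k$ vertices contains at least $2k$ edges is at most
$$\binom nk\binom{dn}{2k}\Big(\frac kn\Big)^{4k}\le\Big(\frac{\exp(3)\,d^2k}{4n}\Big)^k<3^{-k}.$$
These probabilities have sum less than 1. So there is a graph in which every set of $k\le s$ vertices contains at most $2k$ edges. Hall's marriage theorem, with two copies of each vertex of $A$, gives the assignment. $\square$

**Proposition 3.2.** Let $1\le r\le p<q<\infty$. There is a system, with $X$ and $Y$ isometric to $\ell^r$, which satisfies $(Q_p)$ but not $(Q_q)$.

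*Proof.* For each $d\ge1$ choose an integer $s_d$ so large that
$$(20d^3s_d)^{1/q}\le s_d^{1/p}.\tag{3.1}$$
Let $(V_d,E_d)$ be the graph of Lemma 3.1 for $d$ and $s_d$, and let $(V,E)$ be the disjoint union of these graphs. Take $X=\ell^r(E)\oplus_r\mathbb R$, and $Y=\ell^r(V)$ with its usual order. For $x=(\xi,\tau)\in X$ and $e\in E_d$ put
$$\varphi_e(x)=\xi_e+s_d^{-1/p}\tau.$$
On the half-space $D(g)=\{\tau\ge0\}$ define
$$g(x)_a=\max\big(\{0\}\cup\{-\varphi_e(x):a\in e\}\big),\qquad a\in V.$$
Since $g(x)_a^r\le\sum_{e\ni a}|\xi_e|^r$, we have $g(x)\in Y$. The operator $g$ is sublinear, and
$$K=\{(x,y):\tau\ge0,\ y\ge0,\ \varphi_e(x)+y_a\ge0\text{ whenever }a\in e\},$$
$$K_0=\{x:\tau\ge0,\ \varphi_e(x)\ge0\text{ for all }e\}.$$

We first prove $(Q_p)$. Let $u$ be a finite sequence in $Y$ with $|u|_p\le1$, and put $\mu_a=\|(u_j(a))_j\|_p$. Then $|y_a|\le\mu_a$ for $y\in\operatorname{co}_pu$. Since $r\le p$, we also have $\sum_a\mu_a^p\le1$. Therefore
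$$A_d=\{a\in V_d:\mu_a>s_d^{-1/p}\}$$
has at most $s_d$ elements.

Call $e\in E_d$ *inner* if all its ends lie in $A_d$. Assign to each inner edge an end $a(e)$ as in Lemma 3.1. Define a linear map $J:Y\to X$ by $Jy=(\xi,0)$, where $\xi_e=y_{a(e)}$ for inner edges and $\xi_e=0$ for the others. Then $\|J\|\le2$. Put $\bar x=(0,1)$.

Let $(x,y)\in K$ with $y\in\operatorname{co}_pu$, and put $c=x+Jy+\bar x$. If $e$ is inner, then
$$\varphi_e(c)\ge\varphi_e(x)+y_{a(e)}\ge0.$$
If $e\in E_d$ has an end $a\notin A_d$, then
$$\varphi_e(c)=\varphi_e(x)+s_d^{-1/p}\ge\varphi_e(x)+y_a\ge0.$$
Hence $c\in K_0$. Moreover $x-c=-Jy-\bar x\in\operatorname{co}_pv$, where $v=((2Ju_j)_j,2\bar x)$. This sequence does not depend on $(x,y)$, and $|v|_p\le6$. By homogeneity, $(Q_p)$ holds with $\kappa=6$.

Now suppose that $(Q_q)$ holds with constant $\kappa$. Fix $d$. For $e\in E_d$ let $h_e=(-\delta_e,0)$, and let $y_e$ be the indicator function of the set of ends of $e$. Then $(h_e,y_e)\in K$, $\varphi_e\in N$ and $\varphi_e(h_e)=-1$. All the $y_e$ lie in $\operatorname{co}_q(2\delta_a)_{a\in V_d}$. Using also $r\le q$ and (3.1), we get
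$$m_q(y_e)\le2|V_d|^{1/q},\qquad w_q(\varphi_e)\le1+s_d^{-1/p}|E_d|^{1/q}\le2.$$
So (1.2) gives $|E_d|^{1/q}\le4\kappa|V_d|^{1/q}$, that is, $d^{1/q}\le4\kappa$. This cannot hold for all $d$. $\square$

**Theorem 3.1.** Let $p,q\in[1,\infty]$, $p\ne q$. The implication $KT(L^p)\Rightarrow KT(L^q)$ holds

(i) for all systems, if and only if $q=\infty$;

(ii) for all systems with $X,Y$ Hilbert spaces, if and only if $q=\infty$ or $\max(p,q)\le2$;

(iii) for all systems with $\dim Y<\infty$, if and only if $p<q$;

(iv) for all systems with $X$ a Hilbert space and $\dim Y<\infty$, if and only if $p<q$ or $p\le2$.

*Proof.* By Theorem 2.3 we must decide when $(Q_p)$ implies $(Q_q)$. It does so in three cases:

- $q=\infty$, by Remark 1.1;
- $p,q\le2$ and $X,Y$ have type 2, by Lemma 1.2(ii);
- $p<q$ and $\dim Y<\infty$, by Lemma 1.2(i) in $X$ and Lemma 1.2(iii) in $Y$.

This proves all the positive assertions.

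Propositions 3.1 and 3.2 with $r=1$ give the counterexamples for (i), and Proposition 3.1 gives those for (iii). In the cases left for (ii) and (iv) we have $q<\infty$ and $\max(p,q)>2$. If the smaller exponent is less than 2, replace it by 2; in Hilbert spaces this does not change the corresponding condition. The same propositions with $r=2$ then apply. Only Proposition 3.1 is needed for (iv). $\square$

**Remark 3.1.** In particular, no constraint qualification which is independent of $Z$ can be both necessary and sufficient, even for sublinear constraints between separable Hilbert spaces and $Z$ ranging over the $L^p$, $2\le p<\infty$.

## 4. Applications

We first apply the results to the extension of positive operators. Let $X$ be a closed subspace of $Y$, ordered by $X\cap P$. We say that the pair has the *positive extension property for $Z$* if every $U\in B^+(X,Z)$ extends to an element of $B^+(Y,Z)$.

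**Theorem 4.1.** (i) The pair has the positive extension property for $L^p$ if and only if there is $\kappa$ such that, for all finite families $(h_i)$ in $X$,
$$\inf_{c_i\in X\cap P}m_p(h_i-c_i)\le\kappa\inf_{c_i\in P}m_p(h_i-c_i).$$
Here $m_p$ is computed in $X$ on the left and in $Y$ on the right.

(ii) If $Y$ has type 2 and the property holds for one infinite-dimensional 2-concave Banach lattice, then it holds for all of them.

(iii) For distinct $p,q\in[2,\infty)$ there are a Hilbert space, ordered by a closed pointed cone, and a closed subspace such that the property holds for $L^p$ and fails for $L^q$.

*Proof.* Take $g(x)=-x$ and $x_0=0$. Then $K=\{(h,y):h+y\in P\}$ and $K_0=X\cap P$. The pairs $(h,-h)$, $h\in X$, and $(0,y)$, $y\in P$, show that every multiplier of $U$ is a positive extension of $U$. The converse is clear. So (i) and (ii) follow from Theorems 2.3 and 2.4.

For (iii), take the cone $K\subset X\times Y$ of Proposition 3.1 or 3.2 with $r=2$. Order the Hilbert space $X\oplus_2Y$ by $K$. The positive extensions of an operator $U$ on $X\times\{0\}$ are exactly the maps $(h,y)\mapsto Uh+Ty$ with $T$ a multiplier of $U$. $\square$

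**Remark 4.1.** The study of $L^p$-valued operators through summing inequalities goes back to Maurey [10]. For $P=\{0\}$, his extension theorem [11] shows that the extensions in (ii) always exist. With a nontrivial cone they need not exist, even in a Hilbert space, as (iii) with $q=2$ shows.

For finitely many continuous constraints on a reflexive space, the conditions with $p<\infty$ reduce to a single geometric one.

**Theorem 4.2.** Let $X$ be reflexive, $\dim Y<\infty$, and let $g$ be continuous at $x_0\in\operatorname{int}D(g)$. The following are equivalent:

(i) $KT(L^p)$ holds for some $p<\infty$;

(ii) $(Q_\infty)$ holds, and $X=\overline{K_0}+X_0$ for some finite-dimensional subspace $X_0$;

(iii) $KT(Z)$ holds for every order complete Banach lattice $Z$.

*Proof.* Assume (i). Then $(Q_p)$ holds, and so does $(Q_\infty)$. We claim that there is a finite sequence $v$ in $X$ with
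$$\|\varphi\|\le\sum_j|\varphi(v_j)|\quad\text{for all }\varphi\in N.\tag{4.1}$$
Otherwise 0 is in the weak closure of $\{\varphi\in N:\|\varphi\|=1\}$. Since $X^*$ is reflexive, this bounded set then contains a weakly null sequence $(\varphi_i)$.

Choose $\alpha>0$ such that $g$ is defined and bounded on $x_0+\alpha B_X$, and choose $h_i\in\alpha B_X$ with $\varphi_i(h_i)=-\alpha$. Apply $(Q_p)$ and Lemma 1.2(iii) to the pairs $(h_i,g(x_0+h_i))$. We obtain $\rho$ and finite sequences $v^n$, with $|v^n|_p\le\rho$, such that $h_i\in K_0+\operatorname{co}_pv^n$ for $i\le n$.

Let $\nu_n$ be the measure on the weakly compact ball $B_X$ which places the mass $\|v_j^n\|^p$ at $v_j^n/\|v_j^n\|$ for each nonzero $v_j^n$. Its total mass is at most $\rho^p$, and
$$\alpha^p\le\sum_j|\varphi_i(v_j^n)|^p=\int|\varphi_i|^p\,d\nu_n\qquad(i\le n).$$
A weak* cluster point $\nu$ of $(\nu_n)$ satisfies $\int|\varphi_i|^pd\nu\ge\alpha^p$ for all $i$. This contradicts dominated convergence, and (4.1) is proved. By separation, (4.1) gives
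$$B_X\subset\overline{K_0}+\operatorname{co}_1v,\tag{4.2}$$
and (ii) follows.

Assume (ii), and let $v$ be a finite sequence spanning $X_0$. The set $\overline{K_0}+\operatorname{co}_1v$ is closed, convex and absorbing, so it is a neighborhood of 0 by Baire's theorem. After scaling $v$ we have (4.2). If $U\in B(X,Z)$ is nonnegative on $K_0$, it follows that $|Ux|\le\|x\|\sum_j|Uv_j|$. Lemma 2.1 now gives (iii). Finally, (iii) contains (i). $\square$

We end with duality, where no optimal solution is assumed to exist. Let $F\ne\emptyset$. We say that *Lagrange duality holds in $Z$* if, for every continuous convex $f:X\to Z$ which is bounded below on $F$, there is $T\in B^+(Y,Z)$ with
$$\inf_{x\in F}f(x)=\inf_{x\in D(g)}\big(f(x)+Tg(x)\big).\tag{4.3}$$
Put
$$\widehat K=\{t((x,1),y):t\ge0,\ x\in D(g),\ g(x)\le y\}\subset(X\times\mathbb R)\times Y.$$

**Theorem 4.3.** Lagrange duality holds in $L^p$, $1\le p\le\infty$, if and only if $\widehat K$ satisfies $(Q_p)$. If $X,Y$ have type 2 and $Z$ is infinite-dimensional and 2-concave, it holds in $Z$ if and only if $\widehat K$ satisfies $(Q_2)$.

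*Proof.* We have $\widehat K_0=\mathbb R_+(F\times\{1\})$. By Section 2 it suffices to show that Lagrange duality holds exactly when every bounded operator $(x,t)\mapsto Ux+tz$ which is nonnegative on $\widehat K_0$ has a multiplier. If duality holds, then (4.3) for $f(x)=Ux+z$ supplies one.

Conversely, let $f$ be given and put $\beta=\inf_Ff$. The sandwich theorem [14, Corollary 2.4] places an affine operator between an everywhere defined convex operator and any concave minorant defined on a convex set. Apply it to $f-\beta$ and the zero operator on $F$. We get a linear $U$ and $z\in Z$ with
$$Ux+z\le f(x)-\beta\ \text{ on }X,\qquad Ux+z\ge0\ \text{ on }F.$$
The first inequality, used at $\pm x$ near 0, shows that $U$ is bounded.

A multiplier $T$ of $(x,t)\mapsto Ux+tz$ satisfies $Ux+z+Ty\ge0$ whenever $g(x)\le y$. Hence $T\ge0$, and $f+T\circ g\ge\beta$ on $D(g)$. Since $T\circ g\le0$ on $F$, (4.3) follows. $\square$

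## References

1. H.H. Bauschke, J.M. Borwein, W. Li - Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Programming 86 (1999), 135-160.
2. J. Diestel, H. Jarchow, A. Tonge - Absolutely Summing Operators, Cambridge University Press, 1995.
3. S. Hoory, N. Linial, A. Wigderson - Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006), 439-561.
4. H. Hu - Characterizations of the strong basic constraint qualifications, Math. Oper. Res. 30 (2005), 956-965.
5. J.-L. Krivine - Sous-espaces de dimension finie des espaces de Banach réticulés, Ann. of Math. 104 (1976), 1-29.
6. S.S. Kutateladze - Convex operators (in Russian), Uspehi Mat. Nauk 34 (1979), 167-196.
7. S. Lassalle, P. Turco - On $p$-compact mappings and $p$-approximation, arXiv:1107.1670.
8. C. Li, K.F. Ng, T.K. Pong - Constraint qualifications for convex inequality systems with applications in constrained optimization, SIAM J. Optim. 19 (2008), 163-187.
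9. J. Lindenstrauss, L. Tzafriri - Classical Banach Spaces II, Springer-Verlag, Berlin, 1979.
10. B. Maurey - Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, Astérisque 11 (1974).
11. B. Maurey - Un théorème de prolongement, C. R. Acad. Sci. Paris Sér. A 279 (1974), 329-332.
12. H.P. Rosenthal - On a theorem of J.L. Krivine concerning block finite representability of $\ell^p$ in general Banach spaces, J. Funct. Anal. 28 (1978), 197-225.
13. D.P. Sinha, A.K. Karn - Compact operators whose adjoints factor through subspaces of $\ell_p$, Studia Math. 150 (2002), 17-33.
14. C. Zălinescu - The Fenchel-Rockafellar duality theory for mathematical programming in order complete vector lattices and applications, Preprint Series in Mathematics No. 45, INCREST, Bucharest, 1980.
15. X.Y. Zheng, K.F. Ng - Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces, SIAM J. Optim. 18 (2007), 437-460.
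16. J. Zowe - A duality theorem for a convex programming problem in order complete vector lattices, J. Math. Anal. Appl. 50 (1975), 273-287.
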